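\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ks}{k^\star}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Sample-optimal single-index recovery with lazy training and weight averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of samples needed to learn a Gaussian single-index model with direction $\ts\in S^{d-1}$ depends on the information exponent $\ks$ of its link. In the usual ranking, a network in the lazy (kernel) regime needs $d^{\ks}$ samples, online SGD on a trainable neuron needs $d^{\ks-1}$, and the optimal rate $d^{\ks/2}$ takes a method built for the purpose. Wei, Damian and Lee obtained the last rate from Langevin dynamics and iterate averaging, with a student whose activation is the link itself. We prove that \emph{lazy training already attains the optimal exponent}, once the weights are averaged. Train a wide two-layer ReLU network by gradient flow on the square loss, and average its hidden weights according to the change in their output coefficients. For every link and every $\delta>0$, this recovers $\ts$ from $d^{\lceil \ks/2\rceil+\delta}$ samples. For odd $\ks\ge3$, a local refinement lowers the count to $d^{\ks/2+\delta}$. Training uses no noise, no smoothing and no knowledge of the link, and the network's test predictions remain trivial. The mechanism is that overfitting acts as a high-pass filter on the labels. We also show that the trained network can display the direction by itself: for $\ks\ge3$ and $d^{\lfloor \ks/2\rfloor+1+\delta}$ samples, $f(x)$ is asymptotically constant, while $f(2x)$ is asymptotically a nonconstant polynomial in $\ts\cdot x$.
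\end{abstract}

\section{Introduction}

The case for feature learning is usually made by comparison with the lazy regime \cite{JGH,COB}, in which the hidden weights of a network hardly move and training reduces to kernel regression. Single-index models give the cleanest form of this comparison. The input $x\in\R^d$ is Gaussian, the label has conditional mean $\sigma(\ts\cdot x)$, and the difficulty is set by the information exponent $\ks$, the first positive degree at which $\sigma$ has a nonzero Hermite coefficient.

For $\ks\ge3$ the known rates fall into three tiers. Rotation-invariant kernel regression predicts no better than a constant until $n$ is about $d^{\ks}$ \cite{GMMM,MMM}. Online SGD on one neuron needs about $d^{\ks-1}$ samples \cite{BGJ}. Smoothing the loss reduces this to $d^{\ks/2}$ \cite{DNGL}, and so does the partial trace estimator \cite{HSSS,DPLB}. The last rate matches the correlational statistical query lower bound. It also matches the general statistical query and low-degree lower bounds whenever no transformation of the labels lowers $\ks$, and such links exist for every $\ks$ \cite{DPLB}.

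A natural question is how much design it takes to reach the third tier. Reusing samples can transform the labels and so lower the relevant exponent, but the resulting guarantees still belong to the second tier \cite{LOSW,ADKPS}. Chen et al.\ \cite{CWLYW} reach the third tier by perturbing the weights and using a gradient oracle that is high-pass, meaning that its low-degree Hermite components vanish. Wei, Damian and Lee \cite{WDL} dispense with explicit smoothing. They run Langevin dynamics at high temperature and average the iterates. No iterate leaves the equator of the sphere, but the average points to $\ts$. Das and Schramm \cite{DS} prove related results for tensor PCA, where gradient averaging goes back to \cite{BCR}.

Besides the injected noise, one designed ingredient remains in \cite{WDL}: the student uses the link as its activation, which makes it high-pass. This matters. With a ReLU student, their first-moment estimator tends at high temperature to a multiple of $\frac1n\sum_i y_ix_i$, whose mean is zero whenever $\ks\ge2$.

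We show that a standard network supplies both ingredients without being asked to. Its randomly initialized neurons take the place of the Langevin trajectory. Training on the square loss provides the filter, since the residuals become nearly orthogonal to whatever the network has already fitted, sampling noise included. Neither effect requires the hidden weights to move.

\begin{theorem}[Main theorem (informal)]
Let the link have information exponent $\ks$, and let $\delta>0$. Train a wide two-layer ReLU network in the lazy regime on $n\ge d^{\lceil\ks/2\rceil+\delta}$ samples. Then the weight average in Algorithm~\ref{alg} recovers $\ts$. Meanwhile every neuron stays at the equator, and the test error is asymptotically that of a constant.
\end{theorem}

As in \cite{WDL}, for odd $\ks\ge3$ the average is a good enough warm start with a factor $\sqrt d$ fewer samples. The model in the first tier therefore holds the planted direction at the sample size of the third.

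Extracting directions from a fitted kernel predictor is an old idea. It appears in average derivative estimation \cite{HS}, and more recently in \cite{RBPB,ZDDF}. We know of no earlier guarantee of this kind, for a standard kernel or a lazy network, at the exponent $\ks/2$. Our proof builds on three earlier ideas. Joshi et al.\ \cite{JKMS} showed that the partial trace draws its signal from harmonics of degree one and two, through the fluctuations of $\|x\|$. The splitting of a kernel matrix into a low-rank part and a multiple of the identity comes from \cite{GMMM,MMM}, and was applied to gradient flow in \cite{GMY}. Removing low-degree components of the labels by hand is a step in \cite{DLS}.

\section{Setup and Main Contributions}

\subsection{Notation}
Let $\gamma_d$ be the standard Gaussian measure on $\R^d$, let $\gamma=\gamma_1$, and let $\mu$ be the uniform measure on $S^{d-1}$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or function and the operator norm of a linear map. On $\R^n$ we use $\ip uv_n=\frac1n\sum_iu_iv_i$, and we identify a function of $x$ with its values on the sample. Limits are taken as $d\to\infty$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $d$, $\ts$, the sample size, the width or the training time. We write
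\[
Y_1(w)=w,\qquad Y_2(w)=ww^\top-I/d .
\]

\subsection{Setting}

\subsubsection{Single-Index Models}

\begin{assumption}\label{as:data}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $x\sim\gamma_d$ and $\E[y\mid x]=f^\star(x)=\sigma(\ts\cdot x)$ for some $\ts\in S^{d-1}$. The link $\sigma$ is nonconstant and does not depend on $d$. Each moment of $y$ is bounded uniformly in $d$.
\end{assumption}

This includes every link of polynomial growth with additive Gaussian noise. The link need not be continuous, and the learner does not know it.

\begin{definition}[Information exponent]
Write $\sigma=\sum_kc_kh_k$. Then $\ks=\min\{k\ge1:c_k\ne0\}$. We set $\ell^\star=1$ if $\ks$ is odd and $\ell^\star=2$ if $\ks$ is even.
\end{definition}

\subsubsection{The Network}
The model and the loss are
\[
f(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\,\phi(w_j\cdot x+b_j),\qquad L_n=\tfrac12\|y-f\|_n^2 .
\]
The activation enters the analysis through the following functions in $L^2(\gamma)$:
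\[
\phi^s_k(b)=\E_{z\sim\gamma}[\phi(sz+b)h_k(z)],\qquad \phi_k=\phi_k^1 .
\]
For $k\ge1$, let $\phi_k^\perp$ be the component of $\phi_k$ orthogonal to all $\phi_j$ with $1\le j<k$ and $j\equiv k\pmod 2$.

\begin{assumption}\label{as:act}
The activation $\phi$ is $1$-Lipschitz, the functions $\phi_0,\phi_1,\dots$ are linearly independent, and $\rho:=\E_{b\sim\gamma}[\phi_{\ks}^\perp(b)]\neq0$.
\end{assumption}

The ReLU satisfies Assumption~\ref{as:act} for every $\ks$ (Lemma~\ref{lem:relu}), and the reader may keep this case in mind throughout.

\subsection{The Learning Algorithm}

\begin{algorithm}[H]
\caption{Lazy training with weight averaging}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} samples $(x_i,y_i)_{i\le n}$, width $N$, time $T$
\STATE Draw $w_j\sim\mu$ and $b_j\sim\gamma$ independently, and set $a_j=0$
\STATE Run gradient flow on $L_n$ until time $2T$
\STATE $\hat\theta:=N^{-1/2}\sum_j\big(a_j(2T)-a_j(T)\big)\,w_j$
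\STATE $\hat M:=N^{-1/2}\sum_j\big(a_j(2T)-a_j(T)\big)\,(w_jw_j^\top-I/d)$
\STATE \textbf{Odd $\ks$:} output $\hat\theta/\|\hat\theta\|$
\STATE \textbf{Even $\ks$:} output an eigenvector of $\hat M$ whose eigenvalue is largest in absolute value
\end{algorithmic}
\end{algorithm}

The results hold whether the hidden layer is trained or frozen. If it is trained, they hold for any solution of the flow, with $\phi'$ given any value in $[-1,1]$ at a kink, and $w_j$ may be read at any time in $[0,2T]$. If it is frozen, the algorithm is least squares on random features.

\subsection{Main Contributions}
\begin{itemize}
\item Averaging the weights of a lazily trained ReLU network gives the sample exponents that \cite{WDL} obtain with injected noise and a matched activation (Theorems~\ref{thm:odd} and~\ref{thm:even}, Corollary~\ref{cor:warm}).
\item One network serves all links. Between times $d^p$ and $d^{p+1}$, its two averages are as accurate as the partial trace estimators of orders $2p$ and $2p+1$, up to a factor $d^{o(1)}$.
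\item We determine the trained network on rescaled inputs (Theorem~\ref{thm:scale}). After $d^{p+\delta}$ samples its test predictions involve the Hermite coefficients of the link up to order $p$. Its predictions at other scales involve those up to order $2p$.
\end{itemize}

\section{Main Results}

Assumptions~\ref{as:data} and~\ref{as:act} are in force. Fix $\delta\in(0,1/2]$, $\epsilon>0$ and $C_0$. Assume that $n,T\le d^{C_0}$ and that the width is a polynomial in $d$ with $N\ge d^{C_1}$, where $C_1$ is a large enough constant depending on $C_0$.

\begin{theorem}[Odd $\ks$]\label{thm:odd}
Let $\ks=2p+1$ and $d^{p+\delta}\le T\le\min(n,d^{p+1-\delta})$. There is a deterministic $\Lambda$ with $|\Lambda|\asymp T/d^{p+1}$ such that, with probability $1-o(1)$,
\[
\hat\theta\cdot\ts=(1+o(1))\Lambda,\qquad
\big\|\hat\theta/\Lambda-\ts\big\|\le d^\epsilon\sqrt{d^{(\ks+1)/2}/n}.
\]
\end{theorem}

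So $n\ge d^{(\ks+1)/2+\delta}$ samples recover $\ts$ up to sign. With $n\ge d^{\ks/2+\delta}$ samples, the correlation of the output with $\ts$ exceeds $d^{-1/4}$ by a power of $d$. This is enough to start tensor power iteration, as in \cite{HSSS,DPLB}.

\begin{corollary}\label{cor:warm}
In Theorem~\ref{thm:odd}, let $\ks\ge3$ and $n\ge d^{\ks/2+\delta}$. Start from $u=\hat\theta/\|\hat\theta\|$ and repeatedly replace $u$ by the normalization of $\sum_iy_ih_{\ks-1}(u\cdot x_i)x_i$, using $n$ fresh samples each time. After a number of steps that depends only on $\delta$, we have $|u\cdot\ts|=1-o(1)$ with probability $1-o(1)$.
\end{corollary}

The even case needs no refinement.

\begin{theorem}[Even $\ks$]\label{thm:even}
Let $\ks=2p$ and $d^{p+\delta}\le T\le\min(n,d^{p+1-\delta})$. There is a deterministic $\Lambda$ with $|\Lambda|\asymp T/d^{p+1}$ such that, with probability $1-o(1)$,
\[
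\big\|\hat M/\Lambda-Y_2(\ts)\big\|\le d^\epsilon\sqrt{d^{\ks/2}/n}.
\]
In particular, the output $u$ of Algorithm~\ref{alg} satisfies $|u\cdot\ts|=1-o(1)$.
\end{theorem}

When $n=d^{\ks/2+\delta}$ with $\delta\le1/4$, the choice $T=n$ is admissible in both theorems.

Our last result concerns the trained network $f_T$ itself. It allows $T\gg n$, so it also covers training until the labels are essentially interpolated.

\begin{theorem}[Rescaled inputs]\label{thm:scale}
Let $p\ge0$ be an integer with $d^{p+\delta}\le\min(n,T)\le d^{p+1-\delta}$. For $0\le\ell\le p$, let $e_\ell$ be the unique element of $\mathrm{span}(\phi_\ell,\phi_{\ell+2},\dots,\phi_{2p-\ell})$ with $\ip{e_\ell}{\phi_k}=c_k$ for $k=\ell,\ell+2,\dots,2p-\ell$. For each fixed $s>0$, with probability $1-o(1)$,
\[
\E_{x\sim\gamma_d}\big(f_T(sx)-\sigma_{p,s}(\ts\cdot x)\big)^2=o(1),\qquad
\sigma_{p,s}:=\sum_{\ell=0}^p\ip{e_\ell}{\phi_\ell^s}\,h_\ell .
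\]
Moreover, for $1\le\ell\le\min(2,p)$, we have $N^{-1/2}\sum_ja_j(T)Y_\ell(w_j)=\ip{e_\ell}{1}Y_\ell(\ts)+o(1)$ in Frobenius norm.
\end{theorem}

At $s=1$ the limit is $\sum_{\ell\le p}c_\ell h_\ell$, which is the familiar behavior of kernel regression. In particular, the networks in Theorems~\ref{thm:odd} and~\ref{thm:even} predict the constant $c_0$. Other scales reveal more.

\begin{corollary}\label{cor:scale}
In Theorem~\ref{thm:scale}, let $\phi$ be the ReLU, $\ks\ge3$ and $p=\lfloor\ks/2\rfloor+1$. Then $\sigma_{p,1}$ is constant, while $\sigma_{p,s}$ has degree exactly $\ell^\star$ for every $s\ge1/2$ with $s\ne1$. Also $\ip{e_{\ell^\star}}1\ne0$.
\end{corollary}

For example, take $\sigma=h_7$, $n=d^{4.1}$ and $T=n^2$. The network fits its training set and outputs nearly zero on a fresh input $x$, as expected so far below $d^7$ samples. On the input $2x$ it outputs a nonconstant affine function of $\ts\cdot x$, up to a vanishing error.

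\section{Overview of Proof Ideas}

\subsection{The Kernel on Gaussian Inputs}\label{sec:kernel}
We work at infinite width and return to finite width in Appendix~\ref{app:width}. The output layer becomes a function $a(w,b)$ in $\cH=L^2(\mu\otimes\gamma)$. Let $\Phi(x)\in\cH$ be the function $(w,b)\mapsto\phi(w\cdot x+b)$. Define $F:\cH\to L^2(\gamma_d)$ and $S:\cH\to\R^n$ by
\[
(Fa)(x)=\ip a{\Phi(x)},\qquad (Sa)_i=(Fa)(x_i).
\]
The kernel matrix $K=SS^*$ has entries $\frac1n\ip{\Phi(x_i)}{\Phi(x_j)}$, and gradient flow is
\begin{equation}\label{eq:flow}
a_0=0,\qquad \dot a_t=S^*(y-Sa_t)=S^*e^{-tK}y .
\end{equation}

The polynomial $h_k(\ts\cdot x)$ splits into pieces indexed by $\ell=k,k-2,\dots$. The piece $(k,\ell)$ is a harmonic polynomial of degree $\ell$ times a polynomial in $\|x\|^2$, and its squared norm is of order $d^{-(k-\ell)/2}$. We call $(k+\ell)/2$ its \emph{level}. Because the biases are random, the network fits the pieces of level $j$ at time about $d^j$. The test error depends on the piece with $\ell=\ks$, which has level $\ks$. The piece with $\ell=\ell^\star$ has level only $\lfloor\ks/2\rfloor+1$. For $\ks\ge3$ it is negligible in $L^2$, but it determines $\ts$ up to sign.

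\subsection{Overfitting as a High-Pass Filter}
At time zero this small piece is buried under sampling noise in the lower levels. By time $d^{p+\delta}$ the network has fitted that noise on all levels up to $p$, and the residual $r=e^{-tK}y$ is nearly orthogonal to them \emph{on the training sample}.

Consider the ReLU with $\ks=3$. The velocity of the first moment is exactly $\frac1{2dn}\sum_ir_ix_i$. The functions fitted at time $d$ are not quite linear: they are the coordinates of $x(1+c\,\xi+\cdots)$, where $\xi=\|x\|^2/d-1$ and $c\ne0$. Once the residual is orthogonal to them,
\[
\sum_ir_ix_i\approx-c\sum_ir_i\,\xi_i\,x_i ,
\]
and the right side is the partial trace estimator applied to the residual.

The terms of consecutive levels differ in size by a factor $\sqrt d$, so the orthogonality must hold to relative accuracy $d^{-1/2}$. We obtain this by showing that, beyond level $p$, the kernel matrix is a multiple of the identity up to a small enough error (Appendix~\ref{app:kernel}).

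\subsection{Recovery of $\ts$}
The labels and the kernel depend on the same inputs, and the signal is polynomially smaller than the labels. We treat the mean and the fluctuations separately. The map from $f^\star$ to $\E\dot a_t$ is linear and commutes with rotations. By Schur's lemma, the mean of our estimator depends only on the part of $f^\star$ of angular degree $\ell^\star$, so a relative error bound for that part suffices (Appendix~\ref{app:main}). For the fluctuations we compare the flow with its leave-one-out versions. Deleting a sample perturbs the flow throughout training. The early perturbations are filtered out by time $T$, and the late ones are small because predictions on fresh inputs have almost stopped changing (Appendix~\ref{app:fluct}).

\section{Discussion}

\subsection{Relation to Kernel Lower Bounds}
Lower bounds for kernels state that the fitted function is far from $f^\star$ in $L^2(\gamma_d)$, and Theorem~\ref{thm:scale} agrees with them. They do not imply that the fit lacks the hidden direction. Once the direction has been read off, only a one-dimensional regression remains. For Gaussian single-index models, the gap between $d^{\ks}$ and $d^{\ks/2}$ can thus be closed by changing how the trained model is used, without changing how it is trained.

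\subsection{Extensions and Limitations}
The fluctuation bounds use nothing about the labels except their moments, and the mean is linear in $f^\star$. So Theorem~\ref{thm:even} extends to a fixed number of summed single-index models with orthonormal directions and a common even exponent. The leading eigenvectors of $\hat M$ then recover the span of the directions.

We match the optimal exponent but lose a factor $d^\delta$, and we have not optimized the width or the running time. Like the partial trace, the method needs the fluctuations of $\|x\|$, so it does not cover normalized inputs or multi-index targets whose partial traces vanish. It also does not transform the labels. We leave open whether a deeper network can use the averaged direction during ordinary training, with no separate averaging step.

\appendix

\section{Preliminaries}

We use the notation of Section~\ref{sec:kernel}. Throughout, $p\ge0$ is a fixed integer and
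\[
m:=\min(n,T)\in[d^{p+\delta},d^{p+1-\delta}] .
\]
In Theorems~\ref{thm:odd} and~\ref{thm:even} we have $m=T$. Set
\[
\beta=d^{-(p+1)/2},\qquad \eta=\beta(\beta+n^{-1/2}),\qquad T_0=d^{p+\delta/2},\qquad \omega(u)=(1+u/m)^{-2}.
\]
The following inequalities are immediate:
\begin{equation}\label{eq:scales}
\sqrt m\,\beta\le d^{-\delta/2},\qquad \sqrt m\,\eta\le2\beta,\qquad m\eta\le2d^{-\delta/2},\qquad d^{p/2}\eta\le2d^{-\delta/2}\beta .
\end{equation}

\subsection{Concentration Inequalities}

\begin{definition}
Let $X\ge0$ be random and $B\ge d^{-O(1)}$ deterministic. We write $X\prec B$ if $(\E X^q)^{1/q}\le C_{q,\iota}\,d^\iota B$ for all $q\ge1$ and $\iota>0$. An event is \emph{overwhelming} if it fails with probability $O(d^{-r})$ for every $r$.
\end{definition}

The relation $\prec$ is preserved by sums, products, integrals, and maxima of polynomially many terms, provided the constants are uniform, as they are below. If $X\prec B$, then $X\le d^\iota B$ is overwhelming for every $\iota>0$. The converse holds if $X\prec d^{O(1)}$. This crude bound is available for all our quantities, since they are bounded by fixed polynomials in $d$, $\max_i|y_i|$ and $\max_i\|x_i\|$. So we may prove $\prec$ on an overwhelming event.

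We use Gaussian concentration for Lipschitz functions, and Gaussian hypercontractivity \cite{Jan}: a polynomial $g$ of degree $k$ satisfies $\|g\|_{L^q}\le(q-1)^{k/2}\|g\|_{L^2}$ for $q\ge2$. We also need two matrix inequalities.

\begin{lemma}[{\cite[Lemma 1]{Oli}}]\label{lem:oli}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors with $\|v_i\|\le M$ and $\|\E v_1\otimes v_1\|\le1$. Then
\[
\Pr\Big[\Big\|\frac1n\sum_iv_i\otimes v_i-\E v_1\otimes v_1\Big\|>t\Big]\le(2n)^2\exp\Big(-\frac{nt^2}{16M^2+8M^2t}\Big).
\]
\end{lemma}

The bound does not involve the dimension, so it extends to separable Hilbert spaces. By truncation and rescaling,
\begin{equation}\label{eq:oli}
\|v_1\|^2\prec A\ \text{ and }\ \|\E v_1\otimes v_1\|\le B\quad\Longrightarrow\quad\Big\|\sum_{i\le n}v_i\otimes v_i\Big\|\prec A+nB .
\end{equation}

\begin{lemma}[Deletion inequality]\label{lem:del}
Let $X$ be a symmetric $r\times r$ matrix that is a function of $n$ independent samples. Let $X^{-i}$ be a symmetric matrix that is a function of all samples but the $i$th, and put $W_i=X-X^{-i}$. For $q\ge2$,
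\[
(\E\|X-\E X\|^q)^{1/q}\le C_q\,r^{1/q}\Big(\E\Big\|\sum_iW_i^2\Big\|^{q/2}\Big)^{1/q}.
\]
\end{lemma}
\begin{proof}
Write $\|A\|_q=(\E\,\mathrm{tr}|A|^q)^{1/q}$, and let $\E_i$ be the conditional expectation given the first $i$ samples. Pisier and Xu \cite[Theorems 2.1 and 2.3]{PX} prove that, for symmetric martingale differences $G_i$ and arbitrary symmetric $W_i$,
\[
\Big\|\sum_iG_i\Big\|_q\le C_q\Big\|\Big(\sum_iG_i^2\Big)^{1/2}\Big\|_q,\qquad
\Big\|\Big(\sum_i(\E_iW_i)^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_iW_i^2\Big)^{1/2}\Big\|_q .
\]
These hold for any filtration, and $C_q$ depends only on $q$. Since $\E_iX^{-i}=\E_{i-1}X^{-i}$, the martingale differences of $X$ are $G_i=\E_iW_i-\E_{i-1}W_i$. Apply the first inequality, then the triangle inequality, then the second inequality twice.
\end{proof}

\subsection{Harmonic Decomposition}

We recall some standard facts \cite{DX}. Let $\cY_\ell\subset L^2(\mu)$ be the spherical harmonics of degree $\ell$, and let $D_\ell=\dim\cY_\ell$. For fixed $\ell$ we have $D_\ell\asymp d^\ell$. The spaces $\cY_\ell$ are irreducible and pairwise inequivalent representations of $O(d)$. Let $Z_\ell\in\cY_\ell$ be defined by $\ip{Z_\ell}{Y}=Y(\ts)$ for all $Y\in\cY_\ell$. Then $\|Z_\ell\|^2=D_\ell$, and the elements of $\cY_\ell$ fixed by the stabilizer of $\ts$ are the multiples of $Z_\ell$.

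Both $\cH$ and $L^2(\gamma_d)$ are orthogonal sums of \emph{sectors}. Sector $\ell$ is spanned by the products of an element of $\cY_\ell$ with a function of $b$, or of $\|x\|$, respectively. By Schur's lemma, a bounded operator that commutes with $O(d)$ maps sector $\ell$ into sector $\ell$.

Define $H_k:L^2(\mu)\to L^2(\gamma_d)$ by $(H_kY)(x)=\E_w[Y(w)h_k(w\cdot x)]$. The ranges of different $H_k$ are orthogonal, and $H_k^*H_k$ is the integral operator with kernel $(w\cdot w')^k$.

\begin{lemma}\label{lem:eig}
The operator $H_k^*H_k$ acts on $\cY_\ell$ as a scalar $\lambda_{k,\ell}$, which vanishes unless $k-\ell$ is even and nonnegative. For each fixed such pair, $\lambda_{k,\ell}\asymp d^{-(k+\ell)/2}$. For each fixed $j$, we have $\lambda_{k,\ell}\lesssim d^{-j}$ uniformly over all pairs of level $(k+\ell)/2\ge j$.
\end{lemma}
\begin{proof}
Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$, let $x\sim\gamma_d$, and let $w$ be a unit vector. The mean value property gives $\E[Y(x)e^{tx\cdot w}]=e^{t^2/2}t^\ell Y(w)$. Compare coefficients of $t^k$ and divide by $\E\|x\|^{k+\ell}$. The result is zero unless $k=\ell+2i$ with $i\ge0$, in which case
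\[
\lambda_{k,\ell}=\frac{k!}{2^i\,i!}\cdot\frac1{d(d+2)\cdots(d+k+\ell-2)} .
\]
This handles the finitely many pairs with $k<2j$. For $k\ge2j$ we have $\lambda_{k,\ell}\le\E|w\cdot w'|^k\le\lambda_{2j,0}$.
\end{proof}

For $a\in\cH$, let $[a]_{k,\ell}$ be the projection onto $\cY_\ell$ of $w\mapsto\E_b[a(w,b)\phi_k(b)]$. Since $\phi(w\cdot x+b)=\sum_k\phi_k(b)h_k(w\cdot x)$ and $\sum_k\|\phi_k\|^2<\infty$,
\begin{equation}\label{eq:F}
Fa=\sum_{k,\ell}H_k[a]_{k,\ell},\qquad
\|Fa\|^2=\sum_{k,\ell}\lambda_{k,\ell}\|[a]_{k,\ell}\|^2,\qquad
\sum_{k,\ell}\|[a]_{k,\ell}\|^2\lesssim\|a\|^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:adj}
F^*H_kY=\lambda_{k,\ell}\,Y\otimes\phi_k\qquad(Y\in\cY_\ell).
\end{equation}
The map $w\mapsto h_k(w\cdot x)$ is a polynomial of degree $k$, so $h_k(\ts\cdot x)=\sum_{\ell\le k}(H_kZ_\ell)(x)$. Hence the component of $f^\star$ in sector $\ell$ is
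\begin{equation}\label{eq:target}
f^\star_\ell=\sum_kc_kH_kZ_\ell,\qquad\text{where}\quad\|H_kZ_\ell\|^2=D_\ell\lambda_{k,\ell}.
\end{equation}

Let $U_\ell=\mathrm{span}(\phi_\ell,\phi_{\ell+2},\dots,\phi_{2p-\ell})$ for $\ell\le p$, and $U_\ell=\{0\}$ for $\ell>p$. Put
\[
\cA=\bigoplus_{\ell\le p}\cY_\ell\otimes U_\ell,\qquad\dim\cA\lesssim d^p .
\]
Let $\Pi$ be the orthogonal projection of $\cH$ onto $\cA$, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}[Spectral gap]\label{lem:gap}
Let $a\in\cH$ be deterministic and let $x\sim\gamma_d$.
\begin{enumerate}
\item[(a)] If $a\in\cA$, then $\|Fa\|\gtrsim d^{-p/2}\|a\|$.
\item[(b)] If $a\perp\cA$, then $\|Fa\|\lesssim\beta\|a\|$.
\item[(c)] For all fixed $q\ge2$ and $r$, we have $(\E|Fa(x)|^q)^{1/q}\lesssim\|Fa\|+d^{-r}\|a\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In \eqref{eq:F}, keep only the terms of level at most $p$, for which $\lambda_{k,\ell}\gtrsim d^{-p}$. The space $U_\ell$ does not depend on $d$, so $\sum_{k=\ell,\ell+2,\dots,2p-\ell}\ip e{\phi_k}^2\gtrsim\|e\|^2$ for $e\in U_\ell$. Sum this over an orthonormal basis of each $\cY_\ell$.

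(b) The terms of level at most $p$ in \eqref{eq:F} vanish. Apply Lemma~\ref{lem:eig} to the others.

(c) Write $Fa=g+g'$, where $g$ collects the Hermite degrees below $2j$. By hypercontractivity, every fixed $L^{q'}$ norm of $g$ is $\lesssim\|Fa\|\lesssim\|a\|$. Since $|Fa(x)|\le\|a\|\|\Phi(x)\|$ and $\|\Phi(x)\|^2\lesssim1+\|x\|^2/d$, every fixed $L^{q'}$ norm of $g'$ is $\lesssim\|a\|$. Lemma~\ref{lem:eig} gives $\|g'\|\lesssim d^{-j/2}\|a\|$. Therefore $\E|g'|^q\le\|g'\|_{L^2}\|g'\|_{L^{2q-2}}^{q-1}\lesssim d^{-j/2}\|a\|^q$. Take $j\ge2qr$.
\end{proof}

\section{The Kernel Matrix}\label{app:kernel}

Let $g_1,\dots,g_{\dim\cA}$ be an orthonormal basis of $F\cA$. Lemma~\ref{lem:gap}(a,c) gives $|g_j(x)|\prec1$.

\begin{lemma}\label{lem:low}
With overwhelming probability, $\|Sa\|_n^2\ge\frac12\|Fa\|^2$ for all $a\in\cA$.
\end{lemma}
\begin{proof}
The vector $(g_j(x))_j$ has second moment $I$ and squared norm $\prec d^p$. Replace it by zero when its squared norm exceeds $d^{p+\delta/2}$. This changes the second moment by $o(1)$, and with overwhelming probability it changes no sample. Apply Lemma~\ref{lem:oli} with $t=1/4$ and $n\ge d^{p+\delta}$.
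\end{proof}

\begin{lemma}\label{lem:high}
Let $K_0=S\Pi S^*$. There is a deterministic $\kappa\asymp1$ such that $K=K_0+\frac\kappa nI+E$ with $\|E\|\prec\eta$.
\end{lemma}
\begin{proof}
Put $\Psi_i=\Pi^\perp\Phi(x_i)$ and $G_{ij}=\ip{\Psi_i}{\Psi_j}$, so that $K-K_0=G/n$. Let $\kappa=\E\|\Psi_1\|^2\lesssim1$. This is the squared Hilbert--Schmidt norm of $F\Pi^\perp$. Sector $p+1$ is orthogonal to $\cA$, so \eqref{eq:F} gives $\kappa\ge D_{p+1}\lambda_{p+1,p+1}\|\phi_{p+1}\|^2\gtrsim1$.

\emph{Diagonal.} We have $\|\Phi(x)-\Phi(x')\|^2\le\E_w(w\cdot(x-x'))^2=\|x-x'\|^2/d$. Gaussian concentration then gives $|G_{ii}-\kappa|\prec d^{-1/2}$. Since $n\ge d^p$, we have $d^{-1/2}\le\sqrt n\beta\le n\eta$.

\emph{Off-diagonal.} Let $I,J\subset[n]$ be disjoint. By Lemma~\ref{lem:gap}(b), $\|\E\Psi_1\otimes\Psi_1\|\lesssim\beta^2$, so \eqref{eq:oli} gives $\|G_{JJ}\|\prec1+n\beta^2$. Condition on the inputs in $J$. The rows of $G_{IJ}$ are then i.i.d., with entries $(F\Psi_j)(x_i)$. By Lemma~\ref{lem:gap}(b,c), a row has squared norm $\prec n\beta^2$ and second moment $\preceq C\beta^2G_{JJ}$. Applying \eqref{eq:oli} again,
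\[
\|G_{IJ}\|^2\prec n\beta^2(1+n\beta^2)\le(n\eta)^2 .
\]
Now halve $[n]$ recursively. The entries $G_{ij}$ whose indices are first separated at a given depth form a block-diagonal matrix, and each block has the norm of some $G_{IJ}$. There are $O(\log n)$ depths, so the off-diagonal part of $G$ has norm $\prec n\eta$.
\end{proof}

Let $\mathcal G$ be the overwhelming event on which Lemma~\ref{lem:low} holds and $\|E\|\le d^{\delta/4}\eta$. On $\mathcal G$ we have $\|E\|=o(1/m)$ by \eqref{eq:scales}, and the nonzero eigenvalues of $K_0$ are at least $2cd^{-p}$ for a constant $c>0$. By Weyl's inequality, each eigenvalue of $K_0+E$ either has absolute value at most $\|E\|$ or is at least $cd^{-p}$. Let $P$ be the spectral projection onto the first group. It commutes with $K$. Let $Q$ be the orthogonal projection onto $S\cA$, the range of $K_0$. On $\mathcal G$,
\begin{equation}\label{eq:P}
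\|K_0P\|\le2\|E\|,\qquad\|KP\|\lesssim1/m,\qquad\|(I-P)(I-Q)\|\le c^{-1}d^p\|E\|=o(1).
\end{equation}
The last bound holds because $(K_0+E)(I-Q)=E(I-Q)$.

\begin{lemma}[Filtering]\label{lem:filter}
Let $0<u\le2T$.
\begin{enumerate}
\item[(a)] $\|e^{-uK}\|\prec\omega(u)$ and $\big\|\int_0^TS^*e^{-tK}dt\big\|\prec\sqrt m$.
\item[(b)] $\|e^{-uK}S\|\le u^{-1/2}$. If $u\ge T_0$, then $\|e^{-uK}S\Pi\|\prec d^{-\delta/2}\beta\,\omega(u)$.
\item[(c)] $\|F\dot a_u\|\prec\nu(u):=\eta\,\omega(u)+(1+u)^{-1}\mathbf 1\{u<T_0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on $\mathcal G$. Note that $\|K_0\|\le\|K\|\le\max_i\|\Phi(x_i)\|^2\prec1$.

(a) The second norm is the maximum of $(1-e^{-T\lambda})/\sqrt\lambda\le\min(\sqrt T,\lambda^{-1/2})$ over the nonzero eigenvalues $\lambda$ of $K$. If $m=T$, both claims follow because $\omega(u)\ge1/9$. If $m=n$, both follow from $K\succeq\frac\kappa{2n}I$.

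(b) The first claim is the inequality $\lambda e^{-2u\lambda}\le1/u$. Next, $\|(I-P)e^{-T_0K}\|\le\exp(-cd^{\delta/2})$, so \eqref{eq:P} gives $\|K_0e^{-T_0K}\|\prec\eta$. Combining this with (a) and $\omega(u-T_0)\le4\omega(u)$,
\begin{equation}\label{eq:late}
\|K_0e^{-uK}\|\prec\eta\,\omega(u)\qquad(u\ge T_0).
\end{equation}
For any $r\in\R^n$, apply Lemmas~\ref{lem:gap}(a) and~\ref{lem:low} to $\Pi S^*r\in\cA$. This gives
\begin{equation}\label{eq:lowr}
d^{-p/2}\|\Pi S^*r\|\lesssim\|F\Pi S^*r\|\le\sqrt2\,\|K_0r\|_n .
\end{equation}
Hence $\|\Pi S^*e^{-uK}\|\prec d^{p/2}\eta\,\omega(u)$. Take adjoints and use \eqref{eq:scales}.

(c) Put $r=e^{-uK}y$, so that $\dot a_u=S^*r$ and $\|r\|_n\prec\omega(u)$. We have $\|K-K_0\|\prec1/n+\eta\le(\beta+n^{-1/2})^2$. By Lemma~\ref{lem:gap}(b),
\[
\|F\Pi^\perp S^*r\|\lesssim\beta\,\|K-K_0\|^{1/2}\|r\|_n\prec\eta\,\omega(u).
\]
The other component is at most $\sqrt2\|K_0r\|_n$ by \eqref{eq:lowr}. For $u\ge T_0$, use \eqref{eq:late}. For $u<T_0$, use $\|K_0e^{-uK}\|\le\|Ke^{-uK}\|+\|K-K_0\|\prec(1+u)^{-1}+1/m\lesssim(1+u)^{-1}$.
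\end{proof}

\section{Fluctuations of the Averages}\label{app:fluct}

For $\ell\in\{1,2\}$, define $R_\ell a=\sqrt{D_\ell}\,\E_{w,b}[a(w,b)Y_\ell(w)]$. This depends only on the projection of $a$ onto $\cY_\ell\otimes1$. By Schur's lemma, $R_\ell^*R_\ell$ is a multiple of that projection, and its trace is $D_\ell\|Y_\ell(w)\|_F^2\le D_\ell$. Hence $\|R_\ell a\|_F\le\|a\|$.

In this appendix, $R$ is one of two kinds of map into symmetric $r\times r$ matrices:
\begin{itemize}
\item $Ra=\ip va$ for a deterministic $v\in\cH$ with $\|v\|\le1$, and $r=1$;
\item $R=R_2$ and $r=d$, in which case we assume $p\ge1$.
\end{itemize}

\begin{proposition}\label{prop:fluct}
For $T\le t\le2T$, we have $\|R\dot a_t-\E R\dot a_t\|\prec\beta\sqrt{r/n}$. Also $|\ip v{a_T}-\E\ip v{a_T}|\prec d^{-\delta/4}$, uniformly over $\|v\|\le1$.
\end{proposition}

\begin{proof}
\emph{Step 1: deleting one sample.} Let $a^{-i}_t$ be the flow with the $i$th term removed from the loss, keeping the normalization $1/n$. Put $\xi_i(u)=(F\dot a_u^{-i})(x_i)$. Differentiating \eqref{eq:flow} shows that $e_t=\dot a_t-\dot a_t^{-i}$ satisfies
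\[
\dot e_t=-S^*Se_t-\tfrac1n\xi_i(t)\Phi(x_i),\qquad e_0=\tfrac1ny_i\Phi(x_i).
\]
By Duhamel's formula, $W_i:=R\dot a_t-R\dot a_t^{-i}$ equals
\begin{equation}\label{eq:duh}
W_i=\frac1n\Big(y_iA_i(t)-\int_0^t\xi_i(u)A_i(t-u)\,du\Big),
\end{equation}
where
\[
A_i(u):=Re^{-uS^*S}\Phi(x_i)=\sum_j(e^{-uK})_{ij}R\Phi(x_j).
\]
The flow $a^{-i}$ is the flow on $n-1$ samples, slowed by the factor $1-1/n$. So Lemma~\ref{lem:filter}(c) holds for it, with the same proof. It is independent of $x_i$, and $\|\dot a_u^{-i}\|\prec1$. Lemma~\ref{lem:gap}(c), applied conditionally on the other samples, gives
\begin{equation}\label{eq:xi}
\max_i|\xi_i(u)|\prec\nu(u).
\end{equation}

\emph{Step 2: the response matrices.} For a sequence $A=(A_i)_{i\le n}$ of symmetric matrices, let $\rms A=\|\frac1n\sum_iA_i^2\|^{1/2}$. Up to the factor $n^{-1/2}$, this is the operator norm of the $A_i$ stacked in a column. So it is a norm, and for every $n\times n$ matrix $\Omega$,
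\begin{equation}\label{eq:mix}
\Big\|\Big(\sum_j\Omega_{ij}A_j\Big)_i\Big\|_{\mathrm{rms}}\le\|\Omega\|\,\rms A .
\end{equation}
We claim that
\begin{equation}\label{eq:A}
\rms{A(u)}\prec\sqrt r\,\alpha(u),\qquad\alpha(u):=\beta\,\omega(u)+u^{-1/2}\mathbf 1\{u<T_0\}.
\end{equation}
Split $\Phi(x_j)=\Pi\Phi(x_j)+\Psi_j$, and split $A(u)=A'+A''$ accordingly.

Let $z\in\R^r$ be a unit vector. The $l$th coordinate of $(Ra)z$ is $\ip{v_l}a$ for some $v_l$ with $\|v_l\|\le1$. Therefore
\[
\frac1n\sum_i\|A_i'z\|^2=\sum_{l\le r}\|e^{-uK}S\Pi v_l\|_n^2\le r\,\|e^{-uK}S\Pi\|^2 .
\]
By Lemma~\ref{lem:filter}(b), $\rms{A'}\prec\sqrt r\,\alpha(u)$.

For $A''$, by \eqref{eq:mix} and Lemma~\ref{lem:filter}(a) it suffices to show $\rms{(R\Psi_j)_j}\prec\sqrt r\beta$. Each entry of $R\Psi_j$ has the form $(F\Pi^\perp v')(x_j)$ with $\|v'\|\le1$, so its absolute value is $\prec\beta$ by Lemma~\ref{lem:gap}(b,c). This settles $r=1$. For $R=R_2$, the matrix $R_2\Psi_j$ is traceless and is invariant under the stabilizer of $\hat x_j=x_j/\|x_j\|$. So it equals $\tau_jY_2(\hat x_j)$ for a scalar $\tau_j$, and the entrywise bound gives $|\tau_j|\prec d\beta$. Now $Y_2(\hat x_j)^2\preceq\hat x_j\hat x_j^\top+I/d^2$. Also $\|\frac1n\sum_j\hat x_j\hat x_j^\top\|\prec1/d$, by \eqref{eq:oli} and $n\ge d$. Thus $\rms{(R_2\Psi_j)_j}^2\prec d\beta^2$, which proves \eqref{eq:A}.

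\emph{Step 3: conclusion.} Insert \eqref{eq:xi}, \eqref{eq:A} and $\max_i|y_i|\prec1$ into \eqref{eq:duh}, using \eqref{eq:mix} with diagonal $\Omega$. Since $\|\sum_iW_i^2\|^{1/2}=\sqrt n\,\rms W$, Lemma~\ref{lem:del} with arbitrarily large fixed $q$ gives
\begin{equation}\label{eq:conv}
\|R\dot a_t-\E R\dot a_t\|\prec\sqrt{\frac rn}\Big(\alpha(t)+\int_0^t\alpha(t-u)\nu(u)\,du\Big),\qquad0<t\le2T.
\end{equation}
Note that $\int_0^\infty\nu\le m\eta+\log(1+T_0)\prec1$.

Suppose $t\ge T$. For large $d$ we have $T\ge2T_0$. So $\alpha(t)\le\beta$, and $t-u<T_0$ forces $u>T_0$ and $\nu(u)\le\eta$. The bracket in \eqref{eq:conv} is then at most $\beta+\beta\int\nu+2\sqrt{T_0}\,\eta$, which is $\prec\beta$ by \eqref{eq:scales}. This is the first claim.

For the second, integrate \eqref{eq:conv} over $[0,T]$ with $r=1$. The result is
\[
\prec n^{-1/2}\int_0^\infty\alpha\le n^{-1/2}\big(m\beta+2\sqrt{T_0}\big)\le3d^{-\delta/4}.\qedhere
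\]
\end{proof}

\section{Proof of the Odd and Even Cases}\label{app:main}

Here $m=T$ and $p=\lfloor\ks/2\rfloor$. Write $k=\ks$ and $\ell=\ell^\star$. The pair $(k,\ell)$ has level $p+1$, so $\lambda:=\lambda_{k,\ell}\asymp\beta^2$. Let $v=D_\ell^{-1/2}Z_\ell\otimes1$, a unit vector with $R_\ell v=Y_\ell(\ts)$.

\begin{proposition}[The mean]\label{prop:mean}
Uniformly for $T\le t\le2T$,
\[
\E R_\ell\dot a_t=\E\ip v{\dot a_t}\;Y_\ell(\ts),\qquad
\frac{\E\ip v{\dot a_t}}{\rho\,c_k}\asymp\sqrt{D_\ell}\,\beta^2 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: symmetry.} The operator $\mathcal Bg=\E[S^*e^{-tK}g]$ from $L^2(\gamma_d)$ to $\cH$ is bounded. It commutes with $O(d)$, because the law of the inputs is invariant and $K$ is unchanged when they are all rotated together. Conditioning on the inputs gives $\E\dot a_t=\mathcal Bf^\star$. This vector is fixed by the stabilizer of $\ts$, so its projection onto $\cY_\ell\otimes1$ is a multiple of $v$. That proves the first claim. Since $\mathcal B$ preserves sectors,
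\[
\E\ip v{\dot a_t}=\ip v{\mathcal Bf_\ell^\star}=\E\ip{Sv}{e^{-tK}f^\star_\ell}_n .
\]

\emph{Step 2: the leading term.} Let $g=D_\ell^{-1/2}H_kZ_\ell$, a polynomial of degree $k$ with $\|g\|^2=\lambda$. We have $\Pi^\perp v=D_\ell^{-1/2}Z_\ell\otimes\chi$, where $\chi$ is the component of the constant $1$ orthogonal to $U_\ell$. Since $2p-\ell=k-2$, we have $\ip\chi{\phi_j}=0$ for $j=\ell,\ell+2,\dots,k-2$, and $\ip\chi{\phi_k}=\ip1{\phi_k^\perp}=\rho$. By \eqref{eq:F}, \eqref{eq:target} and Lemma~\ref{lem:eig},
\[
\|F\Pi^\perp v-\rho g\|\lesssim d^{-1/2}\beta,\qquad
\|D_\ell^{-1/2}f_\ell^\star-c_kg\|\lesssim d^{-1/2}\beta .
\]
Lemma~\ref{lem:filter}(b) gives $\|e^{-tK}S\Pi v\|_n\prec d^{-\delta/2}\beta$. By Cauchy--Schwarz and $\|e^{-tK}\|\le1$,
\begin{equation}\label{eq:lead}
D_\ell^{-1/2}\,\E\ip v{\dot a_t}=\rho\,c_k\,\E\ip g{e^{-tK}g}_n+o(\beta^2).
\end{equation}

\emph{Step 3: the signal passes the filter.} The last expectation is at most $\lambda$. It remains to show that it is $\gtrsim\lambda$. For $a\in\cA$, \eqref{eq:adj} and Lemma~\ref{lem:gap}(a) give $|\ip{Fa}g|\lesssim\lambda\|a\|\lesssim\lambda d^{p/2}\|Fa\|$. So $\sum_j\ip{g_j}g^2\lesssim\lambda^2d^p=o(\lambda)$. Next,
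\[
\sum_j\mathrm{Var}\,\ip{g_j}g_n\le\frac1n\sum_j\E[g_j^2g^2]\prec\frac{d^p\lambda}n\le d^{-\delta}\lambda .
\]
On $\mathcal G$, the empirical Gram matrix of the $g_j$ is at least $\frac12I$, so $\|Qg\|_n^2\le2\sum_j\ip{g_j}g_n^2$. Thus $\E[\mathbf 1_{\mathcal G}\|Qg\|_n^2]=o(\lambda)$.

By \eqref{eq:P}, on $\mathcal G$ we have $\|(I-P)g\|_n\le\|Qg\|_n+o(1)\|g\|_n$. It follows that $\E[\mathbf 1_{\mathcal G}\|Pg\|_n^2]=(1-o(1))\lambda$. Also $t\|KP\|\lesssim1$ on $\mathcal G$, so there $\ip g{e^{-tK}g}_n\gtrsim\|Pg\|_n^2$. Off $\mathcal G$ this quadratic form is nonnegative. Hence its expectation is $\asymp\lambda$, and \eqref{eq:lead} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:odd} and~\ref{thm:even}]
By Lemma~\ref{lem:width} below, it suffices to treat infinite width. There the estimator, $\hat\theta$ or $\hat M$, is $D_\ell^{-1/2}\int_T^{2T}R_\ell\dot a_t\,dt$. By Proposition~\ref{prop:mean} its mean is $\Lambda Y_\ell(\ts)$, where $|\Lambda|\asymp T\beta^2$.

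Apply Proposition~\ref{prop:fluct} to each of the $d$ coordinates of $R_1$ in the odd case, and to $R_2$ in the even case. In both cases, the distance from the estimator to its mean is $\prec D_\ell^{-1/2}T\beta\sqrt{d/n}$. After division by $|\Lambda|$ this becomes
\[
\sqrt{d^{\,p+2-\ell}/n}=\sqrt{d^{\lceil\ks/2\rceil}/n}.
\]
Markov's inequality gives the two displayed error bounds. In the odd case, apply Proposition~\ref{prop:fluct} also to the scalar $\ts\cdot R_1\dot a_t$. This gives $|\hat\theta\cdot\ts/\Lambda-1|\prec\sqrt{d^p/n}\le d^{-\delta/2}$. In the even case, the error is $o(1)$ if we take $\epsilon<\delta/2$. The eigenvalues of $Y_2(\ts)$ are $1-1/d$ on $\ts$ and $-1/d$ on its complement, so the Davis--Kahan theorem gives the claim about the output.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Theorem~\ref{thm:odd} with $\epsilon=\delta/8$ gives $|u\cdot\ts|\ge d^{-1/4+\delta/4}$ at the start. Fix a unit vector $u$, and let $V=\frac1n\sum_iy_ih_{k-1}(u\cdot x_i)x_i$ on fresh samples. Since $c_{k-2}=0$, Gaussian integration by parts gives
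\[
\E V=\sqrt k\,c_k\,(u\cdot\ts)^{k-1}\ts .
\]
The moment assumption gives $\E\|V-\E V\|^2\lesssim d/n$ and $\mathrm{Var}(V\cdot\ts)\lesssim1/n$.

Suppose $|u\cdot\ts|\ge d^{-1/4+\iota}$ for a fixed $\iota>0$. Since $n\ge d^{k/2}$ and $k\ge3$,
\[
\|\E V\|\big/\sqrt{d/n}\gtrsim d^{-1/4+(k-1)\iota}\ge d^{-1/4+2\iota}.
\]
Now use Chebyshev's inequality. With probability $1-o(1)$, the next correlation is $1-o(1)$ if $\iota>1/8$, and is at least $d^{-1/4+3\iota/2}$ otherwise. So $O(\log(1/\delta))$ steps suffice.
\end{proof}

\section{Proof for Rescaled Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Again it suffices to treat infinite width. Let $J=\int_0^TS^*e^{-tK}dt$, so that $a_T=Jy$ and $JS=I-e^{-TS^*S}$. By Lemma~\ref{lem:filter}(a), $\|J\|\prec\sqrt m$. As in Proposition~\ref{prop:mean}, the operator $g\mapsto\E[Jg]$ commutes with $O(d)$. So the component of $\E a_T$ in sector $\ell$ is $\E[Jf^\star_\ell]$.

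\emph{Step 1: sectors $\ell\le p$.} Let $a^\circ_\ell=Z_\ell\otimes e_\ell$. Then
\[
Jf^\star_\ell-a_\ell^\circ=J(f^\star_\ell-Fa_\ell^\circ)-e^{-TS^*S}a_\ell^\circ .
\]
We have $f_\ell^\star-Fa_\ell^\circ=\sum_k(c_k-\ip{e_\ell}{\phi_k})H_kZ_\ell$. The terms of level at most $p$ vanish by the choice of $e_\ell$, so this function has norm $\lesssim\sqrt{D_\ell}\,\beta$. Hence the first term on the right has expected norm $\prec\sqrt{D_\ell m}\,\beta$, which is $o(\sqrt{D_\ell})$.

For the second term, write $e_\ell=\sum_k\alpha_k\phi_k$ over $k=\ell,\ell+2,\dots,2p-\ell$. Put $\zeta=\sum_k\alpha_k\lambda_{k,\ell}^{-1}H_kZ_\ell$. By \eqref{eq:adj} we have $a_\ell^\circ=F^*\zeta$, and $\|\zeta\|^2\lesssim D_\ell d^p$. The vector $S^*\zeta$ is an average of $n$ independent copies of $\zeta(x)\Phi(x)$, whose mean is $a_\ell^\circ$. Since $\zeta$ is a polynomial of bounded degree, $\E\|S^*\zeta-a_\ell^\circ\|^2\lesssim\|\zeta\|^2/n$. Lemma~\ref{lem:filter}(b) gives $\|e^{-TS^*S}S^*\zeta\|\le T^{-1/2}\|\zeta\|_n$. So the second term has expected norm $\lesssim\sqrt{D_\ell d^p/m}$. Altogether,
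\begin{equation}\label{eq:sector}
\|\E[Jf_\ell^\star]-a_\ell^\circ\|=o(\sqrt{D_\ell}).
\end{equation}

\emph{Step 2: the mean prediction.} Let $(F_sa)(x)=\ip a{\Phi(sx)}$. It satisfies \eqref{eq:F} with $\phi_k^s$ in place of $\phi_k$. A pair $(k,\ell)$ has level at least $\ell$. So $F_s$ has norm $\lesssim d^{-\ell/2}$ on sector $\ell\le p$, and norm $\lesssim\beta$ on the sum of all higher sectors. Since $\|\E a_T\|\prec\sqrt m$, the higher sectors contribute $o(1)$ to $F_s\E a_T$. By \eqref{eq:sector},
\[
F_s\E a_T=\sum_{\ell\le p}F_sa_\ell^\circ+o(1)=\sum_{\ell\le p}\sum_k\ip{e_\ell}{\phi_k^s}H_kZ_\ell+o(1)\qquad\text{in }L^2(\gamma_d).
\]
The terms with $k>\ell$ have total squared norm $\lesssim\sum_{\ell\le p}D_\ell d^{-\ell-1}\lesssim1/d$. For the same reason, $H_\ell Z_\ell$ is within $O(d^{-1/2})$ of $h_\ell(\ts\cdot x)=\sum_{\ell'\le\ell}H_\ell Z_{\ell'}$. Hence $F_s\E a_T=\sigma_{p,s}(\ts\cdot x)+o(1)$.

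\emph{Step 3: fluctuations.} Let $x$ be independent of the sample. By the second part of Proposition~\ref{prop:fluct},
\[
\E\|F_s(a_T-\E a_T)\|^2=\E_x\mathrm{Var}\big(\ip{\Phi(sx)}{a_T}\mid x\big)\le o(1)\,\E_x\|\Phi(sx)\|^2=o(1).
\]
This proves the first claim. The average in the second claim is $D_\ell^{-1/2}R_\ell a_T$. By \eqref{eq:sector} its mean is $\ip{e_\ell}1Y_\ell(\ts)+o(1)$. Each of its $d^\ell$ entries has variance $o(1/D_\ell)$, again by Proposition~\ref{prop:fluct}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Since $p<\ks$, we have $\sigma_{p,1}=c_0$. Since $2p-\ell^\star=\ks$, we have $e_\ell=0$ for $\ell>\ell^\star$ and $e_{\ell^\star}=c_{\ks}\phi_{\ks}^\perp/\|\phi_{\ks}^\perp\|^2$. The remaining claims follow from the next lemma.
\end{proof}

\section{The ReLU Activation}

\begin{lemma}\label{lem:relu}
The ReLU satisfies Assumption~\ref{as:act} for every $\ks\ge1$. Moreover, $\ip{\phi_{\ks}^\perp}{\phi_{\ell^\star}^s}\ne0$ whenever $\ks\ge3$, $s\ge1/2$ and $s\ne1$.
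\end{lemma}
\begin{proof}
Let $\Gamma$ be the standard Gaussian distribution function, let $z\sim\gamma$, and write $k=\ks$.

\emph{Independence.} We have $\phi_0(b)=b\Gamma(b)+\Gamma'(b)$, and integration by parts gives $\phi_j=\phi_0^{(j)}/\sqrt{j!}$. So $\phi_1=\Gamma$. For $j\ge2$, the function $\phi_j$ is $e^{-b^2/2}$ times a polynomial of exact degree $j-2$ and the parity of $j$. Linear independence follows by letting $b\to\infty$ and then comparing degrees.

\emph{The constant $\rho$.} The functions $\psi_j(b)=3^{1/4}h_j(\sqrt3b)e^{-b^2/2}$ form an orthonormal basis of $L^2(\gamma)$. For $g(b)=e^{-b^2/2}G(b)$,
\[
\ip{\psi_j}g=3^{-1/4}\,\E[h_j(z)G(z/\sqrt3)] .
\]
Each moment $\E[h_j(z)z^i]$ is nonnegative, and it is positive for $i=j$. For $g=1$ we have $G(b)=e^{b^2/2}$. For $g=\Gamma-\frac12$ we have $G(b)=(2\pi)^{-1/2}\sum_{i\ge0}b^{2i+1}/(2i+1)!!$. Integrating these series term by term gives
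\[
\ip{\psi_j}1>0\quad(j\text{ even}),\qquad\pi_j:=\ip{\psi_j}{\Gamma-\tfrac12}>0\quad(j\text{ odd}).
\]
Since $\Gamma(b)$ is uniform on $[0,1]$, we also have $\sum_{j\text{ odd}}\pi_j^2=1/12$.

If $k=1$, then $\rho=1/2$. If $k$ is even, then $\phi_k^\perp$ is a nonzero multiple of $\psi_{k-2}$, so $\rho\ne0$. Let $k\ge3$ be odd, and let all sums below run over odd $j\ge k-2$. Put $\chi=\frac12+\sum_j\pi_j\psi_j$. Then $\psi_1,\psi_3,\dots,\psi_{k-4},\chi$ is an orthogonal basis of $\mathrm{span}(\phi_1,\phi_3,\dots,\phi_{k-2})$. So $\phi_k^\perp$ is a nonzero multiple of
\[
e=\psi_{k-2}-\pi_{k-2}\,\chi/\|\chi\|^2 ,
\]
whose mean is $-\pi_{k-2}/(2\|\chi\|^2)\ne0$.

\emph{Rescaling.} We have $\phi_1^s(b)=s\Gamma(b/s)$ and $\phi_2^s(b)=s\Gamma'(b/s)/\sqrt2$. Put $\tau^2=3/(2+s^{-2})$ and $r=\tau^2-1$. For $s\ge1/2$ we have $|r|\le1/2$, and $r$ has the sign of $s-1$. We use the identities
\[
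\E h_{2i}(\tau z)=\frac{\sqrt{(2i)!}}{2^i\,i!}\,r^i,\qquad
t_{2i+1}:=\E[z\,h_{2i+1}(\tau z)]=\tau\,\frac{\sqrt{(2i+1)!}}{2^i\,i!}\,r^i .
\]
For even $k$, the inner product $\ip{\psi_{k-2}}{\phi_2^s}$ is a positive multiple of $\E h_{k-2}(\tau z)$, which is nonzero for $s\ne1$.

For odd $k$, the function $q(s)=\ip e{\Gamma(\cdot/s)}$ vanishes at $s=1$. Since $\partial_s\Gamma(b/s)=-s^{-2}b\,\Gamma'(b/s)$, the derivative $q'(s)$ is a negative multiple of
\[
t_{k-2}-\frac{\pi_{k-2}}{\|\chi\|^2}\sum_j\pi_jt_j .
\]
Here $t_{j+2}^2\le\frac32r^2t_j^2\le\frac38t_j^2$ and $\|\chi\|^2\ge\frac14$. By Cauchy--Schwarz, the second term has absolute value at most $\frac13\sqrt{8/5}\,|t_{k-2}|$. So $q'(s)\ne0$ for all $s\ge1/2$ with $s\ne1$, and Rolle's theorem gives $q(s)\ne0$ for such $s$.
\end{proof}

\section{Finite Width}\label{app:width}

\begin{lemma}\label{lem:width}
Fix $r$ and $s$. If $N\ge d^{C_1}$ for a large enough $C_1=C_1(C_0,r)$, the following hold with probability $1-o(1)$ for all $t\le2T$.
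\begin{enumerate}
\item[(a)] Each $(w_j,b_j)$ is within $d^{-r}$ of its initial value.
\item[(b)] For $\ell=1,2$, the average $N^{-1/2}\sum_ja_j(t)Y_\ell(w_j)$ is within $d^{-r}$ of $D_\ell^{-1/2}R_\ell a_t$ in Frobenius norm.
\item[(c)] The function $x\mapsto f_t(sx)$ is within $d^{-r}$ of $F_sa_t$ in $L^2(\gamma_d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on a sample with $\max_i(\|x_i\|+|y_i|)\le d$, which has probability $1-o(1)$. Write $\mathrm{poly}$ for any bound $d^{O(1)}$ whose exponent depends only on $C_0$. Call a quantity \emph{small} if it is at most $\mathrm{poly}/\sqrt N$. Put $\tilde a_j=\sqrt Na_j$, and let $\|\cdot\|_N$ be the root mean square over neurons.

The output layer obeys $\frac d{dt}\tilde a_j=\ip{y-f}{\phi(w_j\cdot x+b_j)}_n$. Hence $\frac d{dt}\|\tilde a\|_N^2=2\ip{y-f}f_n\le\|y\|_n^2$, and so $\sum_ja_j^2=\|\tilde a\|_N^2\le\mathrm{poly}$. With probability $1-o(1)$ the initial biases satisfy $\|b\|_N\le2$. On that event, as long as no hidden unit has moved by more than $1$, we have $\|y-f\|_n\le\mathrm{poly}$ and
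\[
\|(\dot w_j,\dot b_j)\|\le N^{-1/2}|a_j|\,\|y-f\|_n\max_i\|(x_i,1)\| ,
\]
which is small. By continuity, every displacement up to time $2T$ is small. Since $\phi$ is Lipschitz, $\tilde a$ solves the flow with frozen hidden layer up to a small forcing term.

Now evaluate the infinite-width solution at the initial neurons:
\[
\bar a_j(t)=a_t(w_j,b_j)=\ip{\bar r(t)}{\phi(w_j\cdot x+b_j)}_n,\qquad\bar r(t)=\int_0^te^{-uK}y\,du .
\]
The vector $\bar r(t)$ does not depend on the neurons and has norm at most $\mathrm{poly}$. For $i,i'\le n$, consider the averages over $j$ of $\phi(w_j\cdot x_i+b_j)$ times each of
\[
\phi(w_j\cdot x_{i'}+b_j),\qquad Y_\ell(w_j),\qquad\big(x\mapsto\phi(s\,w_j\cdot x+b_j)\big)\in L^2(\gamma_d).
\]
By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all these averages differ from their expectations by a small amount. The first family shows that $\bar a$ also solves the frozen flow up to a small forcing term. That flow is nonexpansive in $\|\cdot\|_N$, so $\|\tilde a(t)-\bar a(t)\|_N$ is small. The second and third families then show that the errors in (b) and (c) are small. Finally, choose $C_1$ so that small quantities are at most $d^{-r}$.
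\end{proof}

Since $|\Lambda|$ and the error bounds in Theorems~\ref{thm:odd} and~\ref{thm:even} are at least $d^{-O(C_0)}$, a fixed $r$ transfers all the results to finite width. Part (a) and a union bound at initialization also give $\max_j|w_j\cdot\ts|\lesssim\sqrt{\log N/d}$ throughout training, so every neuron stays at the equator.

\end{document}
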